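# Near-Optimal Trees for Robust Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well robust shortest paths from a common source can be approximated by a tree.

In the model of Bertsimas and Sim, a path costs its nominal length plus its $\Gamma$ largest deviations. Hansknecht, Richter and Stiller observed that optimal paths in this model need not form a tree. We measure the resulting loss in digraphs with non-negative lengths and deviations, for every integer $\Gamma\ge1$.

A single Dijkstra search finds a tree that serves every vertex within a factor 2 of its optimum. A random tree achieves the factor $e/(e-1)$ in expectation for every vertex. Neither constant can be improved. To serve every vertex within $1+\epsilon$ by one of several trees, $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ trees are sufficient and, in the worst case, necessary. If we instead store several labels per vertex, the right number is $\Theta(\epsilon^{-1})$. We compute such labels, and hence $(1+\epsilon)$-approximate robust paths to all targets, with $O((m+n\log n)/\epsilon)$ arithmetic operations on a digraph with $n$ vertices and $m$ arcs.

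**2012 ACM Subject Classification** Mathematics of computing → Graph algorithms

**Keywords and phrases** Robust Optimization, Shortest Path Trees, Approximation Algorithms

## 1 Introduction

We study what is lost when robust routes to or from one vertex are required to form a tree.

Ordinary shortest paths from a source fit into one tree. This is why a single run of Dijkstra's algorithm answers all queries from that source. With the arcs reversed, it is also why one signpost per junction, or one routing table entry per router, suffices to guide all traffic to a destination.

Robust shortest paths in the model of Bertsimas and Sim [2] lack this structure, as Hansknecht, Richter and Stiller show by a small example [9, Figure 1]. The reason is that at most $\Gamma$ arcs of a path are delayed. An unreliable arc may be a poor way to reach a nearby vertex and yet be harmless on a longer trip that faces worse delays later.

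The example leaves the size of the effect open. Is some tree good for all vertices at once? If one tree is not accurate enough, how much more has to be stored, and how fast can it be computed?

The obvious method fails. Let $\Gamma=1$ and take $M$ stages in series. Each stage offers an arc of length 1 and deviation 0, and an arc of length 0 and deviation 2. Dijkstra's algorithm, keyed by robust cost, takes the first arc every time. It pays $M$ for a target that can be reached at cost 2.

### 1.1 Our contribution

The following results hold for non-negative integer data and every integer $\Gamma\ge1$. The *stretch* of a path is its robust cost divided by the optimum for its endpoints.

- We compute a tree of stretch 2 with one Dijkstra search. No smaller constant is possible. For every fixed $\Gamma$, it is also NP-hard to approximate the minimum robust depth of a tree within a constant below 2.
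- We give a distribution over trees with expected stretch at most $e/(e-1)$ for every vertex. This constant is optimal as well.
- We show that the worst-case number of trees needed to serve each vertex with stretch $1+\epsilon$ is $\Theta(\epsilon^{-1}\log\epsilon^{-1})$.
- We show that the worst-case number of labels per vertex needed for the same purpose is only $\Theta(\epsilon^{-1})$. We compute these labels in time $O((m+n\log n)/\epsilon)$, independently of $\Gamma$ and of the magnitude of the data.

### 1.2 Organization of this paper

Section 2 fixes notation and proves the lower bounds for one tree. Section 3 gives the single search. In Section 4 we analyze trees in which each vertex plans for itself, which yields the results on random trees and on families of trees. Section 5 contains the approximation scheme, and Section 6 the lower bounds for stretch $1+\epsilon$. The hardness proof is in Appendix A.

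### 1.3 Related work

Bertsimas and Sim [2] reduce the robust problem to $m+1$ nominal problems. This count was lowered in [1], and further to $\lceil(m-\Gamma)/2\rceil+1$ by Lee and Kwon [11]. The authors of [9] speed up exact queries in practice by Divide and Conquer, pruning and goal-directed search. The exchange argument behind their pruning rule [9, Theorem 4] is the starting point of our Section 4.

An approximation scheme is also given in [9]. It rounds deviations to powers of $1+\epsilon$ and therefore uses $O(1+\epsilon^{-1}\log\hat d)$ searches, where $\hat d$ is the ratio of the largest to the smallest positive deviation. Elbassioni [5] treats more general uncertainty sets, again with a number of nominal problems that depends logarithmically on the data. For one target, a constant-factor estimate of the optimum easily brings the count down to $O(1/\epsilon)$. Targets at different distances need different searches, however. Our scheme serves all of them in the time of $O(1/\epsilon)$ Dijkstra searches.

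For $\Gamma=1$ the objective is a sum plus a bottleneck, as in the quickest path problem [3]. Sobrinho [14] studies algebraic conditions under which hop-by-hop routing is exactly optimal. We know of no earlier bounds on the stretch of trees under budgeted uncertainty.

We borrow three techniques. Section 3 runs Dijkstra's algorithm with time-dependent lengths, as in Dreyfus [4]. The constants 2 and $e/(e-1)$, the hard instance of Section 2 and the exponential density of Section 4 come from ski rental and its multislope version [10, 12]. Section 5 recurses over a monotone sequence of length functions and drops vertices whose distance barely changes. This idea was used for offline incremental shortest paths by Górkiewicz and Karczmarz [8] and by McCauley et al. [13]. Their bounds contain several logarithmic factors, which we avoid in our setting by using the tree of Section 3 and tolerances that vary geometrically with the recursion depth.

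## 2 Robust shortest path trees

Let $D=(V,A)$ be a digraph with $n$ vertices and $m$ arcs, possibly parallel, in which all vertices are reachable from a source $s$. Each arc has a cost $c(a)$ and a deviation $d(a)$, both non-negative integers. We describe an arc by the pair $(c(a),d(a))$. Let $\Gamma\ge1$ be an integer. Running times count arithmetic operations and comparisons.

The *robust cost* $f(P)$ of a walk $P$ is $c(P)$ plus the sum of the $\Gamma$ largest deviations on $P$, or of all of them if there are fewer. Arcs count with multiplicity. Removing a cycle or passing to a prefix does not increase $f$. Let $r(v)$ be the least robust cost of an $(s,v)$-path.

For $\theta\ge0$ put $c_\theta(a):=c(a)+\max(d(a)-\theta,0)$, and let $\operatorname{dist}_\theta(v)$ be the $c_\theta$-distance from $s$ to $v$. Both are non-increasing in the *threshold* $\theta$. Let $\Theta:=\{0\}\cup\{d(a):a\in A\}$.

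▶ **Theorem 1** (Bertsimas and Sim [2]). *Every walk $P$ satisfies*
$$f(P)=\min_{\theta\ge0}\ \Gamma\theta+c_\theta(P),$$
*and the minimum is attained in $\Theta$. Hence $r(v)=\min_{\theta\in\Theta}\Gamma\theta+\operatorname{dist}_\theta(v)$.*

By a *tree* we mean a spanning arborescence $T$ of $D$ rooted at $s$, and $T_v$ denotes its $(s,v)$-path. The tree has *stretch* $\alpha$ if $f(T_v)\le\alpha r(v)$ for all $v$. A random tree has *expected stretch* $\alpha$ if $\mathbb E f(T_v)\le\alpha r(v)$ for all $v$. Here each realized path is charged its own worst case.

▶ **Theorem 2.** *Let $\Gamma\ge1$. For every $\alpha<2$, some instance has no tree of stretch $\alpha$. For every $\alpha<e/(e-1)$, some instance has no random tree of expected stretch $\alpha$.*

**Proof.** Let $K\ge2$ be an integer and $M:=K^2$. Take vertices $s=v_0,\dots,v_M$. Join $v_{j-1}$ to $v_j$ by a *safe* arc $(\Gamma,0)$ and by a *risky* path of $\Gamma$ arcs $(0,K)$. A path to $v_j$ pays $\Gamma$ per safe arc, plus $\Gamma K$ if it uses at least one risky path. Thus $r(v_j)=\Gamma\min(j,K)$.

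Given a tree $T$, let $\tau\in\{0,\dots,M\}$ be the number of safe arcs with which $T_{v_M}$ begins. Then $f(T_{v_j})=\Gamma j$ for $j\le\tau$, and $f(T_{v_j})\ge\Gamma(\tau+K)$ for $j>\tau$.

If $\tau=M$, the stretch at $v_M$ is $K\ge2$. Otherwise the stretch at $v_{\tau+1}$ is at least
$$\frac{\tau+K}{\min(\tau+1,K)}\ge2-\frac1K.$$
This proves the first claim.

For the second, put $\beta:=1-1/K$ and draw $J\in\{1,\dots,M\}$ with $\Pr[J\ge j]=\beta^{j-1}$. Then $\mathbb E\,r(v_J)=\Gamma K(1-\beta^K)$. A tree with $\tau<M$ has
$$\mathbb E f(T_{v_J})\ge\Gamma K(1-\beta^\tau)+\Gamma K\beta^\tau=\Gamma K,$$
and a tree with $\tau=M$ has $\mathbb E f(T_{v_J})=\Gamma K(1-\beta^M)$. Averaging over a random tree of expected stretch $\alpha$ gives $\alpha\ge(1-\beta^M)/(1-\beta^K)$. This tends to $e/(e-1)$ as $K\to\infty$. ◀

## 3 A single search

Theorem 1 suggests one search per threshold. We instead let the threshold grow during the search: at a vertex with key $x$ we use the threshold $\lfloor x/\Gamma\rfloor$.

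▶ **Theorem 3.** *In time $O(m+n\log n)$ one can compute a tree $T$ and numbers $\ell(v)$, with $\ell(s)=0$ and non-decreasing along the paths of $T$, such that for all $v$:*

1. *$c_\theta(T_v)\le\ell(v)$ whenever $\theta\ge\ell(v)/\Gamma$;*
2. *$\ell(v)\le r(v)\le f(T_v)\le2\ell(v)$.*

*In particular, $T$ has stretch 2.*

**Proof.** For an arc $a$ and an integer $x\ge0$ define
$$\varphi_a(x):=x+c_{\lfloor x/\Gamma\rfloor}(a).$$
Raising $x$ by one lowers the second term by at most one, so $\varphi_a$ is non-decreasing on the integers. Moreover, $\varphi_a(x)\ge x$.

Run Dijkstra's algorithm with Fibonacci heaps [6], starting from $\ell(s)=0$. An arc $a=(u,v)$ offers the key $\varphi_a(\ell(u))$ to $v$. Let $T$ be the predecessor tree. Since $\varphi_a(x)\ge x$, vertices are settled in non-decreasing order of $\ell$. At termination we therefore have $\ell(v)\le\varphi_a(\ell(u))$ for every arc $a=(u,v)$, with equality on $T$.

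Consequently $\ell(v)$ is the sum of $c_{\lfloor\ell(u)/\Gamma\rfloor}(a)$ over the arcs $a=(u,u')$ of $T_v$. All thresholds in this sum are at most $\ell(v)/\Gamma$, which gives the first claim. Theorem 1 with $\theta=\ell(v)/\Gamma$ then yields $f(T_v)\le2\ell(v)$.

It remains to show $\ell(v)\le r(v)$. Take a robust shortest path with vertices $s=v_0,\dots,v_p=v$ and arcs $a_1,\dots,a_p$, and an optimal threshold $\theta\in\Theta$ for it. The numbers
$$y_i:=\Gamma\theta+c_\theta(a_1)+\dots+c_\theta(a_i)$$
are integers with $\lfloor y_i/\Gamma\rfloor\ge\theta$. We have $\ell(v_0)\le y_0$, and by induction
$$\ell(v_i)\le\varphi_{a_i}(\ell(v_{i-1}))\le\varphi_{a_i}(y_{i-1})\le y_{i-1}+c_\theta(a_i)=y_i.$$
Since $y_p=r(v)$, the claim follows. ◀

The *robust depth* of a tree is $\max_v f(T_v)$. It is the best deadline by which a broadcast along the tree is guaranteed to finish. Theorem 3 approximates the minimum robust depth within a factor 2, and additional polynomial time does not help unless P = NP.

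▶ **Theorem 4.** *For every fixed $\Gamma\ge1$ and $1\le\alpha<2$, approximating the minimum robust depth within a factor $\alpha$ is NP-hard, even in acyclic digraphs.*

**Proof.** See Appendix A. ◀

## 4 Replanning

We now let each vertex solve its own problem and keep only the last arc of its solution. It will be useful to plan with a budget $\gamma$ that differs from $\Gamma$, and with a restricted set of thresholds.

Let $\Lambda$ be a finite non-empty set of thresholds. For each $\theta\in\Lambda$ fix an ordinary shortest path tree $S^\theta$ for $c_\theta$. For real $\gamma\ge0$ define
$$g_\gamma(v):=\min_{\theta\in\Lambda}\ \gamma\theta+\operatorname{dist}_\theta(v),$$
and let $\theta_\gamma(v)$ be the largest minimizer. Let $T^\gamma$ contain, for each $v\ne s$, the arc that enters $v$ in $S^{\theta_\gamma(v)}$. The cost $f$ still refers to the true budget $\Gamma$.

▶ **Lemma 5.** *For $\gamma>0$, the arc set $T^\gamma$ is a tree, and all $v$ satisfy*
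$$f(T^\gamma_v)\le g_\gamma(v)+\Gamma\theta_\gamma(v).$$

**Proof.** Let $a=(u,v)\in T^\gamma$, and write $\theta:=\theta_\gamma(v)$ and $\theta':=\theta_\gamma(u)$. Since $a\in S^\theta$,
$$g_\gamma(v)=\gamma\theta+\operatorname{dist}_\theta(u)+c_\theta(a)\ge g_\gamma(u)+c_\theta(a).\tag{1}$$
If $\theta'>\theta$, then
$$\gamma\theta'+\operatorname{dist}_{\theta'}(v)\le g_\gamma(u)+c_{\theta'}(a)\le g_\gamma(u)+c_\theta(a)\le g_\gamma(v),$$
contradicting the maximality of $\theta$. So $\theta_\gamma$ is non-decreasing along the arcs of $T^\gamma$.

On a directed cycle of $T^\gamma$ the threshold would be constant, and the cycle would lie in a single $S^\theta$. Hence there is no such cycle, and $T^\gamma$ is a tree.

Now sum (1) along $T^\gamma_v$. All thresholds that occur are at most $\theta_\gamma(v)$, so $c_{\theta_\gamma(v)}(T^\gamma_v)\le g_\gamma(v)$. Theorem 1 completes the proof. ◀

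The term $\theta_\gamma(v)$ is the derivative of $g_\gamma(v)$ with respect to $\gamma$. This lets us average over the planning budget.

▶ **Theorem 6.** *Let $\Lambda=\Theta$. Then $T^\Gamma$ has stretch 2. If $\gamma\in(0,\Gamma]$ is drawn with density $e^{\gamma/\Gamma}/(\Gamma(e-1))$, then $T^\gamma$ has expected stretch $e/(e-1)$.*

**Proof.** We have $g_\Gamma(v)=r(v)$ and $\Gamma\theta_\Gamma(v)\le r(v)$, so the first claim follows from Lemma 5.

The function $\gamma\mapsto g_\gamma(v)$ is a minimum of finitely many affine functions. It is continuous, and its derivative is $\theta_\gamma(v)$ at all but finitely many points. By Lemma 5,
$$\mathbb E f(T^\gamma_v)\le\frac1{e-1}\int_0^\Gamma e^{\gamma/\Gamma}\Big(\frac{g_\gamma(v)}\Gamma+\theta_\gamma(v)\Big)\,\mathrm d\gamma=\frac{e\,g_\Gamma(v)-g_0(v)}{e-1}\le\frac e{e-1}\,r(v).$$
The equality holds because the integrand is the derivative of $e^{\gamma/\Gamma}g_\gamma(v)$. ◀

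▶ Remark.

1. With the arcs reversed, $T^\Gamma$ describes a driver who recomputes a robust shortest path to $s$ at every junction, using the full budget and breaking ties as above. Although the driver may change plans repeatedly, the route never cycles, and its robust cost is at most twice the optimum.
2. The breakpoints of the functions $g_\gamma(v)$ cut $(0,\Gamma]$ into at most $n|\Theta|$ intervals, and $T^\gamma$ is constant in the interior of each. Given weights $w_v\ge0$, trying all intervals finds in polynomial time a tree with $\sum_vw_vf(T_v)\le\frac e{e-1}\sum_vw_vr(v)$.

A *family* of trees has stretch $\alpha$ if every vertex $v$ satisfies $f(T_v)\le\alpha r(v)$ in some member $T$. To get close to stretch 1, we apply Lemma 5 with a small planning budget and widely spaced thresholds.

▶ **Theorem 7.** *For $0<\epsilon\le1/2$, every instance has a family of $O(\epsilon^{-1}\log\epsilon^{-1})$ trees with stretch $1+\epsilon$.*

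**Proof.** Put $\eta:=\epsilon/4$, $\gamma:=\eta\Gamma$ and $K:=\lceil\log_{1+\eta}(2/\eta^2)\rceil$. Consider the grid of thresholds $\eta(1+\eta)^i/\Gamma$ for $i=0,1,\dots$, continued until it exceeds $\max_vr(v)$. Split it into $K$ classes according to $i\bmod K$, and add 0 to each class. The family contains the tree $T^\gamma$ for each class $\Lambda$.

If $r(v)=0$, then $g_\gamma(v)=\theta_\gamma(v)=0$ for every class, and Lemma 5 gives cost 0. Otherwise $r:=r(v)\ge1$. Let $\theta^*$ attain $r$ in Theorem 1, and put $x:=\max(\Gamma\theta^*,\eta r)\in[\eta,r]$.

Let $\theta$ be the least grid value with $\Gamma\theta\ge x$. Then $\theta\ge\theta^*$ and $\Gamma\theta\le(1+\eta)x\le\Gamma\theta^*+2\eta r$. For the class of $\theta$ this gives
$$g_\gamma(v)\le\Gamma\theta+\operatorname{dist}_\theta(v)\le(1+2\eta)r<2r.$$
Any larger threshold $\theta'$ in that class has $\gamma\theta'\ge\eta\cdot(2/\eta^2)\cdot\eta r=2r$. Hence $\theta_\gamma(v)\le\theta$, and Lemma 5 yields
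$$f(T^\gamma_v)\le\gamma\theta+\operatorname{dist}_\theta(v)+\Gamma\theta\le(1+\eta)(1+2\eta)r\le(1+\epsilon)r.$$
◀

## 5 Divide and Conquer on vertices

A multi-label search can store paths more economically than a family of trees, because many paths may share one stored prefix.

A *label tree* is a rooted tree whose nodes, called *labels*, are placed at vertices of $D$. The root is at $s$. Every other label, placed at some $v$, records an arc $(u,v)$ and has its parent at $u$. Each label thus represents a walk from $s$.

The *width* is the largest number of labels at one vertex. The label tree has stretch $\alpha$ if every $v$ has a label whose walk has robust cost at most $\alpha r(v)$. A tree in the earlier sense is a label tree of width 1.

▶ **Theorem 8.** *For $0<\epsilon\le1$, a label tree of stretch $1+\epsilon$ and width $O(1/\epsilon)$ can be computed in time $O((m+n\log n)/\epsilon)$, together with a label attaining this stretch for each vertex.*

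We start from $T$ and $\ell$ of Theorem 3, with one label per vertex. These labels are optimal for vertices with $\ell(v)=0$. Let $N$ be the least power of two with $N\ge12/\epsilon$.

The remaining vertices are served in phases. The *scale* $R$ of a phase is four times the least value of $\ell$ among the unserved vertices. The phase serves all $v$ with $R/4\le\ell(v)\le R/2$. The scale therefore at least doubles from one phase to the next.

Fix a phase and define
$$\delta:=R/N,\qquad\theta_i:=(i+1)\delta/\Gamma\quad(0\le i\le N),$$
$$V_R:=\{v:\ell(v)\le R\},\qquad U_0:=\{v\in V_R:\ell(v)>\delta\}.$$
Let $\Delta_i(v)$ be the $c_{\theta_i}$-distance from $s$ to $v$ in the induced subgraph $D[V_R]$. This subgraph contains $T_v$ for all $v\in V_R$.

For all $i$ and $v\in V_R$ we define an *estimate* $L_i(v)$. Each estimate comes with a label at $v$ whose walk has $c_{\theta_i}$-length at most $L_i(v)$. Its *error* is $L_i(v)-\Delta_i(v)$.

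For $v\in V_R\setminus U_0$ we set $L_i(v):=\ell(v)$ for all $i$ and use the label of $T_v$. This is valid by Theorem 3, since $\theta_i\ge\ell(v)/\Gamma$. The error is at most $\delta$.

The basic step is Search$(i,U)$, where $U\subseteq U_0$ and $L_i$ is already known on $V_R\setminus U$. It offers the key $L_i(u)+c_{\theta_i}(a)$ along every arc $a=(u,v)$ from $V_R\setminus U$ into $U$. It then runs Dijkstra's algorithm with lengths $c_{\theta_i}$ inside $U$. For each $v\in U$ it returns the final key $\tilde L(v)$ and creates one label, whose parent is the label that supplied this key. The step has the following property.

$(\ast)$ *If $L_i$ has error at most $E$ on $V_R\setminus U$, then $\tilde L(v)\le\Delta_i(v)+E$ for all $v\in U$.*

To see this, follow a shortest $(s,v)$-path in $D[V_R]$ from its last vertex outside $U$. Such a vertex exists because $s\notin U$.

Algorithm 1 bisects the range of thresholds. It drops a vertex from an interval once the estimates of that vertex at the two ends are close.

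> **Algorithm 1: One phase.**
>
> Set $L_0$ and $L_N$ on $U_0$ to the results of Search$(0,U_0)$ and Search$(N,U_0)$. Then call Refine$(0,N,U_0)$.
>
> **Refine$(i,j,U)$**
> 1. Put $\lambda:=j-i$. If $\lambda=1$, return.
> 2. Put $U':=\{v\in U:L_i(v)-L_j(v)>\delta/\lambda\}$.
> 3. For $v\in U\setminus U'$ and all $i<p<j$, implicitly set $L_p(v):=L_i(v)$, with the same label.
> 4. Put $h:=(i+j)/2$ and obtain $\tilde L$ from Search$(h,U')$.
> 5. For $v\in U'$, set $L_h(v):=\min(L_i(v),\max(L_j(v),\tilde L(v)))$. Use the new label if $\tilde L(v)\le L_i(v)$, and the label of $L_i(v)$ otherwise.
> 6. Call Refine$(i,h,U')$ and Refine$(h,j,U')$.

The labels in steps 3 and 5 are valid because raising the threshold never lengthens a walk.

▶ **Lemma 9.** *For each $v\in V_R$, the sequence $L_0(v),\dots,L_N(v)$ is non-increasing, and all its errors are at most $2\delta$.*

**Proof.** The two initial searches start from the same estimates, and the second uses lengths that are no larger. Thus $L_0(v)\ge L_N(v)$. Steps 3 and 5 preserve monotonicity.

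For the errors we maintain the following invariant. When Refine$(i,j,U)$ is called, $L_i$ and $L_j$ are known on $V_R$, the estimates $L_p$ with $i<p<j$ are known on $V_R\setminus U$, and all of these have error at most
$$E_\lambda:=\delta+\delta/\lambda.$$
By $(\ast)$, this holds for the first call. An estimate defined in step 3 satisfies
$$L_p(v)\le L_j(v)+\delta/\lambda\le\Delta_j(v)+E_\lambda+\delta/\lambda\le\Delta_p(v)+E_{\lambda/2}.$$
Property $(\ast)$ now gives $\tilde L(v)\le\Delta_h(v)+E_{\lambda/2}$ on $U'$. We also have $L_j(v)\le\Delta_h(v)+E_\lambda$, so the estimates of step 5 have error at most $E_{\lambda/2}$. Hence the invariant holds for both recursive calls.

Every index is an endpoint of a call with $\lambda=1$, and $E_1=2\delta$. ◀

A vertex can take part in many phases. The next lemma shows that its share of the work decays geometrically with the scale.

▶ **Lemma 10.** *In a phase of scale $R$, a vertex $v\in U_0$ belongs to the searched set of at most $9N\sqrt{\ell(v)/R}$ searches.*

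**Proof.** Put $\mu:=\ell(v)/R$, so that $1/N<\mu\le1$. Fix an interval length $\lambda\ge2$. There are $N/\lambda$ calls of this length, and their intervals have disjoint interiors. We count those with $v\in U'$.

At most $\mu N$ of them begin at an index $i$ with $\theta_i<\ell(v)/\Gamma$. At every other index, Theorem 3 and Lemma 9 give
$$0\le L_i(v)\le\ell(v)+2\delta\le3\ell(v).$$
The estimates are non-increasing, and they drop by more than $\delta/\lambda$ across each counted interval. So at most $3\ell(v)\lambda/\delta=3\mu N\lambda$ further intervals are counted.

The count for length $\lambda$ is therefore at most $\min(N/\lambda,\,4\mu N\lambda)$. We sum over the powers of two, using the second term for $\lambda\le1/(2\sqrt\mu)$ and the first term otherwise. Each of the two geometric sums is at most $4N\sqrt\mu$. The initial searches add $2\le N\sqrt\mu$. ◀

**Proof of Theorem 8.** *Stretch.* Let $v$ be served at scale $R$. Take a robust shortest path $P$ to $v$ and an optimal threshold $\theta^*$ for it. Each vertex $u$ of $P$ has
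$$\ell(u)\le r(u)\le r(v)\le2\ell(v)\le R.$$
Thus $P$ lies in $D[V_R]$, and $i:=\lfloor\Gamma\theta^*/\delta\rfloor$ is at most $N$. Since $\theta^*\le\theta_i\le\theta^*+\delta/\Gamma$, Lemma 9 gives
$$\Gamma\theta_i+L_i(v)\le\Gamma\theta^*+c_{\theta^*}(P)+3\delta=r(v)+3\delta.$$
Here $3\delta\le12\ell(v)/N\le\epsilon r(v)$.

We output the label for an index minimizing $\Gamma\theta_i+L_i(v)$. By Theorem 1, its walk has robust cost at most $(1+\epsilon)r(v)$. The vertex $v$ lies in $U_0$, and an estimate copied in step 3 cannot attain the minimum. It therefore suffices to compare the explicitly computed estimates.

*Width.* A vertex $v$ is searched only at scales $R\ge\ell(v)$, and these at least double. By Lemma 10 it is searched at most $9N/(1-2^{-1/2})<31N$ times over all phases. Each search gives it one label.

*Time.* When step 3 drops a vertex, we write its estimate and label into a global array. This entry is not overwritten before the call returns. For the remaining vertices, the endpoint estimates are passed to the recursive calls along with $U'$. Membership in $V_R$ and $U_0$ is read off from $\ell$, and $U_0$ is listed from the order in which the first search settled the vertices.

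Every required estimate is thus available in constant time, and Search$(i,U)$ takes time $O(1+\sum_{v\in U}(\deg v+\log n))$. The scan in step 2 is charged to the earlier search on the same set $U$. There are $O(nN)$ calls in total, and each vertex is searched $O(N)$ times. The total time is $O(N(m+n\log n))$. ◀

▶ Remark. Let $\pi(v)$ be the nominal distance from $s$ to $v$. Replacing $c(u,v)$ by the non-negative reduced cost $c(u,v)+\pi(u)-\pi(v)$ lowers the robust cost of every $(s,v)$-walk by exactly $\pi(v)$. After one additional search, each stretch guarantee $\alpha$ above can therefore be obtained in the stronger form $f-\pi(v)\le\alpha\,(r(v)-\pi(v))$. Only the surcharge for robustness is then approximated.

## 6 Lower bounds for stretch $1+\epsilon$

The sizes in Theorems 7 and 8 are both optimal up to constant factors. In particular, the logarithmic gap between families of trees and label trees is real.

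▶ **Theorem 11.** *Let $\Gamma\ge1$ and $0<\epsilon\le1/32$. The following statements hold with absolute constants.*

1. *There are arbitrarily large acyclic instances with parallel arcs in which every subgraph containing a path of stretch at most $1+\epsilon$ to each vertex has $\Omega(n/\epsilon)$ arcs. Every label tree of stretch $1+\epsilon$ for these instances has width $\Omega(1/\epsilon)$.*
2. *There is an acyclic instance in which every family of stretch $1+\epsilon$ has $\Omega(\epsilon^{-1}\log\epsilon^{-1})$ trees.*

**Proof.** Put $k:=4\lfloor1/(32\epsilon)\rfloor$, so that $k=\Theta(1/\epsilon)$ and $2\epsilon k\le1/4$. Let $M\ge\Gamma$ be an integer.

A *block of weight $w$* is a chain of $M$ stages. Each stage has $k$ parallel arcs, and the arc of *type* $j\in\{1,\dots,k\}$ is
$$\big(w\Gamma(k-j),\ 2wMj\big).$$
At the end of the chain we attach, for each $i\in\{1,\dots,k\}$, a pendant path of $\Gamma$ arcs $(0,2wMi)$ leading to a target $t_i$.

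Consider a path $P$ through the block to $t_i$, with types $j_1,\dots,j_M$. Select the $\Gamma$ chain arcs of largest type, and replace those of type below $i$ by distinct pendant arcs. By averaging, the selected deviations sum to at least $2w\Gamma\sum_h\max(j_h,i)$. Therefore
$$f(P)\ge w\Gamma\sum_{h=1}^M\big(k-j_h+2\max(j_h,i)\big)=w\Gamma M(k+i)+w\Gamma\sum_{h=1}^M|j_h-i|.\tag{2}$$
Equality holds if all types equal $i$.

*Part 1.* Take one block of weight 1 starting at $s$, with $M>k\Gamma$. Then $n\le2M$ and $r(t_i)=\Gamma M(k+i)$. By (2), a path of stretch at most $1+\epsilon$ to $t_i$ has
$$\sum_h|j_h-i|\le2\epsilon kM\le M/4.$$
It thus contains at least $3M/4$ chain arcs of type $i$. Serving all $k$ targets takes at least $3kM/4=\Omega(n/\epsilon)$ distinct arcs. A label records only one arc, so a label tree needs at least as many labels.

*Part 2.* Put $B:=1+\lfloor\log_4k\rfloor$. Starting at $s$, place the chains of $B$ blocks in series, giving block $p$ the weight $w_p:=4^p$. Let $t_{p,i}$ be the $i$-th target of block $p$. We consider only targets with $k/4\le i\le k/2$.

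To reach $t_{p,i}$, one may use type $k$ in all earlier blocks and type $i$ in block $p$. The earlier arcs have cost 0 and deviation at most $2w_pMi$. Together with (2), this shows $r(t_{p,i})=w_p\Gamma M(k+i)$.

A tree contains exactly one arc of each stage. Let $\bar\jmath_q$ be its average type in block $q$. Suppose that it serves $t_{p,i}$ with stretch at most $1+\epsilon$. Adding the nominal cost of the earlier blocks to (2) and dividing by $\Gamma M$ gives
$$\sum_{q<p}w_q(k-\bar\jmath_q)+w_p|\bar\jmath_p-i|\le\epsilon w_p(k+i)\le w_p/4.\tag{3}$$
In particular $|\bar\jmath_p-i|\le1/4$, so the tree serves at most one considered target per block.

Suppose that it also serves a considered target in a block $q<p$. Then $k-\bar\jmath_q\ge k/2-1/4>k/4$, and (3) implies
$$k<w_p/w_q\le4^{B-1}\le k,$$
a contradiction. Each tree therefore serves at most one considered target. There are more than $Bk/4=\Omega(\epsilon^{-1}\log\epsilon^{-1})$ of them. ◀

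## 7 Conclusion

Robust shortest paths do not form a tree, but the worst-case loss from using one is exactly a factor 2, or $e/(e-1)$ in expectation. Stretch $1+\epsilon$ takes $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ trees or $\Theta(\epsilon^{-1})$ labels per vertex in the worst case. The labels can be found in the time of $O(1/\epsilon)$ Dijkstra searches.

Our lower bounds for stretch $1+\epsilon$ concern size, and we do not claim that the running time is optimal. We have also not tested the methods on road networks. It would be useful to know how far below 2 the stretch of the single search lies there.

## A Proofs

▶ **Theorem 4.** *For every fixed $\Gamma\ge1$ and $1\le\alpha<2$, approximating the minimum robust depth within a factor $\alpha$ is NP-hard, even in acyclic digraphs.*

**Proof.** We reduce from Monotone 3-SAT, in which each clause has at most three literals, either all positive or all negative. This problem is NP-complete [7, problem LO2]. Fix an integer $k\ge\Gamma$ with $2-\Gamma/k>\alpha$, and build the following digraph.

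- For each variable $y$, create a chain $s=y_0,y_1,\dots,y_k$. Each stage has a safe arc $(\Gamma,0)$ and a risky arc $(0,k)$.
- For each positive clause, create a vertex with an incoming arc $(0,0)$ from $y_k$ for every variable $y$ of the clause. Attach to it a pendant path of $\Gamma$ arcs $(0,k)$.
- For each negative clause and each choice of positions $j_y\in\{1,\dots,k\}$ for its variables, create a vertex. For every variable $y$ of the clause, it has an incoming arc $(\Gamma(k-j_y),0)$ from $y_{j_y}$.

The digraph is acyclic and has polynomial size.

Suppose that the formula is satisfiable. Use only risky arcs in the chains of true variables and only safe arcs in the others. Connect each clause vertex through a variable that satisfies its clause. Every path in this tree has robust cost at most $\Gamma k$.

Now suppose that the formula is unsatisfiable, and take any tree. Call a variable true if the tree uses at least $\Gamma$ risky arcs in its chain. This assignment violates some clause.

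If that clause is positive, all its variables are false. The tree path to the end of its pendant path then has nominal cost at least $\Gamma(k-\Gamma)$ and contains $\Gamma$ arcs of deviation $k$.

If that clause is negative, all its variables are true. For each of them, let $j_y$ be the stage of the $\Gamma$-th risky arc in its chain, and consider the clause vertex for these positions. Whichever variable $y$ the tree uses to reach it, the path has nominal cost
$$\Gamma(j_y-\Gamma)+\Gamma(k-j_y)=\Gamma(k-\Gamma)$$
and contains $\Gamma$ arcs of deviation $k$.

In both cases the robust depth is at least $(2-\Gamma/k)\,\Gamma k>\alpha\Gamma k$. An $\alpha$-approximation would therefore decide satisfiability. ◀
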